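# What Spectral Regularization Sees of Its Kernels: Identifiability in Operator Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the operator approach to collaborative filtering, a bilinear form is learned from a user kernel and an object kernel by penalizing its singular values. We ask when two pairs of kernels give the same estimator. Rescaling one kernel against the other has no effect, and neither does exchanging them on a connected component of the sample. For a convex penalty $\sum_j s(\sigma_j)$, we prove that these are the only ambiguities if and only if the Fenchel conjugate of $s$ is not a polynomial. The Gram matrices need not be invertible or generic. Thus the trace norm determines both kernels, and so does the Schatten $p$-norm unless $p\in\{2,\frac43,\frac65,\dots\}$. For each exceptional penalty we find exactly what the estimator retains. We deduce uniqueness results for multiple kernel learning, and an extension theorem for isometries of spaces spanned by rank-one matrices.

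## 1. Introduction

Collaborative filtering (CF) methods predict how a user will rate an object from ratings already collected. Abernethy, Bach, Evgeniou and Vert (2009) brought attributes into this problem by choosing one kernel for users and one for objects, and estimating an operator between the two feature spaces under a penalty on its singular values. Trace norm matrix completion (Srebro et al., 2005), multi-task learning and learning with a product kernel are all instances. By their representer theorem, which Argyriou et al. (2010) studied further, a sample of $N$ user/object pairs enters the estimator only through two $N\times N$ Gram matrices $K$ and $G$.

This leaves open how much of $K$ and $G$ is actually used. With the Hilbert-Schmidt penalty, the method is kernel ridge regression with the entrywise product $K\circ G$, and the division into users and objects is forgotten. For other convex spectral penalties, Abernethy et al. observe that the Kronecker product $K\otimes G$ suffices, and they propose it as the object of kernel learning. That is an upper bound on what the estimator uses. To our knowledge the converse has not been considered:

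*If two pairs of kernels give the same fitted values for every vector of ratings, how are they related?*

Our main contribution is a complete answer for convex penalties $\sum_j s(\sigma_j)$. If the conjugate $s^*$ is not a polynomial, the fitted values determine $(K,G)$ up to two elementary symmetries. If $s^*$ is a polynomial of degree $2k$, they determine exactly the polynomials $\operatorname{tr}(KDGD)^j$, $j\le k$, in a diagonal matrix $D$. These penalties form a strict hierarchy with the Hilbert-Schmidt penalty at the bottom.

The proof has two independent parts. The analytic part shows that a single non-polynomial spectral function of $\sum_i\beta_i\,x_iy_i^\top$, known for all $\beta$, determines all the singular values. The algebraic part shows that the singular values determine the two kernels.

Section 2 sets up the problem, and Section 3 gives examples and discusses earlier work. Section 4 states the main theorems, which Section 5 applies to CF and kernel learning. The longer proofs are in the appendices.

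## 2. Kernel pairs and their estimators

### 2.1 The estimation problem

A *design* is a list of $N$ pairs $(x_i,y_i)$ of nonzero vectors in real Hilbert spaces $\mathcal X$ and $\mathcal Y$. Repetitions and linear dependencies are allowed. Its Gram matrices are $K_{ij}=\langle x_i,x_j\rangle$ and $G_{ij}=\langle y_i,y_j\rangle$. Given ratings $t\in\mathbb R^N$ and $\lambda>0$, we consider

$$\min_F\ \frac12\sum_{i=1}^N\big(t_i-\langle x_i,Fy_i\rangle\big)^2+\lambda\,\Omega(F) \tag{1}$$

over compact operators $F:\mathcal Y\to\mathcal X$. A *spectral penalty* has the form $\Omega(F)=\sum_j s_j(\sigma_j(F))$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and each $s_j$ is nondecreasing with $s_j(0)=0$.

Compressing $F$ to subspaces that contain the data keeps its predictions and increases no singular value (Abernethy et al., 2009, Appendix B). We may therefore take $\mathcal X=\mathcal Y=\mathbb R^d$, for any $d$ in which the design can be realized.

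By a *convex penalty* we mean one with $s_j=s$ for all $j$, where $s:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, not identically zero, and finite at some positive point. Its conjugate

$$s^*(w)=\sup_{\sigma\ge0}\ \sigma|w|-s(\sigma),\qquad w\in\mathbb R,$$

is even, convex, nonnegative, finite near $0$, zero at $0$, and not identically zero. For such a penalty, the vector of fitted values $(\langle x_i,\hat Fy_i\rangle)_i$ in (1) exists and is unique.

Primes will always refer to a second design of the same size.

**Definition 1.** Fix a convex penalty and $\lambda>0$. Two designs are *indistinguishable* if they give the same fitted values for every $t\in\mathbb R^N$.

### 2.2 Symmetries

The *graph* of a design joins $i\ne j$ when $K_{ij}\ne0$ or $G_{ij}\ne0$. Connectedness and components refer to this graph.

**Definition 2.** Two designs are *equivalent* if they have the same components and, on each component $C$, there is an invertible diagonal matrix $\Delta$ such that

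$$(K'_C,G'_C)=(\Delta K_C\Delta,\ \Delta^{-1}G_C\Delta^{-1})\quad\text{or}\quad(K'_C,G'_C)=(\Delta G_C\Delta,\ \Delta^{-1}K_C\Delta^{-1}).$$

A convex penalty is *identifying* if indistinguishable designs are always equivalent.

Write $A_i=x_iy_i^\top$. Call a map *standard* if it has the form $M\mapsto UMV^\top$ or $M\mapsto UM^\top V^\top$ with $U,V$ orthogonal. Lists of vectors with equal Gram matrices differ by an orthogonal map. Hence two connected designs in $\mathbb R^d$ are equivalent exactly when one standard map sends each $A_i$ to $A_i'$.

**Proposition 3.** *Equivalent designs have the same optimal prediction vectors for every spectral penalty, convex or not, and every loss that is a function of the prediction vector.*

**Proof.** Realize each component $C$ in its own summand $\mathbb R^{|C|}$. After orthogonal changes of coordinates, we have either $A'_i=A_i$ throughout $C$ or $A_i'=A_i^\top$ throughout $C$. Predictions depend only on the diagonal blocks $F_C$ of $F$.

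The singular value decomposition gives an orthogonal $W_C$ with $F_C^\top=W_CF_CW_C$. Let $W$ be block diagonal, with block $W_C$ on the transposed components and the identity elsewhere. Then $WFW$ has the same singular values as $F$, and it predicts on the second design what $F$ predicts on the first. The argument is symmetric in the two designs. ∎

The loss may ignore some indices, so the proposition also covers predictions on test pairs.

### 2.3 The dual formulation

For $\beta\in\mathbb R^N$ and $D=\operatorname{Diag}(\beta)$, define $B(\beta)=\sum_i\beta_iA_i$ and

$$\rho(\beta)=\sigma_1(B),\qquad m_j(\beta)=\operatorname{tr}(B^\top B)^j=\operatorname{tr}(KDGD)^j,$$

$$f(\beta)=\det(I+B^\top B)=\det(I+KDGD).$$

We call $f$ the *polynomial of the design*.

**Lemma 4.** *Two designs are indistinguishable if and only if*

$$\sum_j s^*\big(\sigma_j(B(\beta))\big)=\sum_j s^*\big(\sigma_j(B'(\beta))\big)\qquad\text{for all }\beta\in\mathbb R^N. \tag{2}$$

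**Proof.** The penalty $\Omega$ is closed, convex and coercive, and its conjugate is $\Omega^*(M)=\sum_j s^*(\sigma_j(M))$ (Lewis, 1995). Hence

$$\nu(v)=\inf\{\Omega(F):\langle x_i,Fy_i\rangle=v_i\text{ for all }i\}$$

is closed and convex, with $\nu(0)=0$ and $\nu^*(\beta)=\Omega^*(B(\beta))$. The vector of fitted values is $(I+\lambda\partial\nu)^{-1}(t)$. This map determines $\partial\nu$, which determines $\nu$ up to a constant (Rockafellar, 1970, Theorem 24.9). So the designs are indistinguishable exactly when $\nu^*=\nu'^*$. ∎

In particular, Definition 1 does not depend on $\lambda$.

## 3. Examples and related work

### 3.1 Two ratings

Suppose all vectors have unit length. Setting every variable but $\beta_i,\beta_j$ to zero gives

$$f=1+\beta_i^2+\beta_j^2+2K_{ij}G_{ij}\,\beta_i\beta_j+(1-K_{ij}^2)(1-G_{ij}^2)\,\beta_i^2\beta_j^2. \tag{3}$$

So the singular values reveal $(K_{ij},G_{ij})$ up to order and a common sign. This leaves up to $4^{N(N-1)/2}$ candidates for $(K,G)$, of which at most $2^N$ are equivalent to the true pair. The difficulty is to exclude the others.

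### 3.2 Mixing Dirac and attribute kernels

Abernethy et al. mix an attribute kernel with a Dirac kernel, giving the attribute kernel weight $\eta$ for users and $\zeta$ for objects. Suppose the attribute kernels have unit diagonal and no user or object occurs twice. Then $K\circ G$ depends only on $\eta\zeta$, so the Hilbert-Schmidt estimator is constant along hyperbolas in the $(\eta,\zeta)$ square. By Theorem 7 below, the trace norm estimator retains the unordered pair $\{|K_{ij}|,|G_{ij}|\}$ for every $i,j$, and not only its product.

### 3.3 Principal minors

When $G=I$, the coefficients of $f$ are the principal minors of $K$. These determine a symmetric matrix up to conjugation by a diagonal sign matrix (Engel and Schneider, 1980; see Stevens, 2019, for kernels). Nonsymmetric matrices have further ambiguities (Loewy, 1986), which Chatterjee et al. (2024) classified completely.

All these results concern determinants in which each variable has a coefficient matrix of rank one. Our $f$ is the determinant of $\left(\begin{smallmatrix}I&B\\-B^\top&I\end{smallmatrix}\right)$, where the coefficients have rank two and two unknown matrices interact. We borrow from this area the use of the adjugate modulo the determinant, which goes back to Dixon (1902). Al Ahmadieh and Vinzant (2021, 2022) combine it with polynomial factorization to study principal minors.

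### 3.4 Isometries

The linear isometries of a *full* matrix space or Schatten class are classical (Arazy, 1975; Li and Tsing, 1990). Wigner-type theorems, such as that of Plevnik and Rani (2026), treat maps defined on all projections of a given rank.

For *subspaces* of commutative $L_q$, Plotkin (1974) and Rudin (1976) proved that unital isometries preserve joint distributions when $q$ is not an even integer. De la Salle (2010) proved a noncommutative version for unital complete isometries, where norms must be preserved for all matrix coefficients. The same exceptional exponents appear below. In our setting only real scalar coefficients are available and there is no unit. We use rank-one generators instead.

## 4. Identifiability theorems

### 4.1 The case of polynomial conjugates

The Hilbert-Schmidt penalty has a quadratic conjugate, and it sees only $m_1(\beta)=\beta^\top(K\circ G)\beta$. The next theorem, proved in Appendix B, places it in a hierarchy.

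**Theorem 5.** *Suppose $s^*$ is a polynomial of degree $2k$.*

1. *Two designs are indistinguishable if and only if $m_j=m_j'$ for $j=1,\dots,k$.*
2. *Some indistinguishable designs have $m_{k+1}\ne m'_{k+1}$. Hence the hierarchy is strict and the penalty is not identifying.*
3. *If $k\ge2$ and all entries of $K$ and $G$ are positive, then every design indistinguishable from $(K,G)$ is equivalent to it.*

### 4.2 An identifiability theorem for general convex penalties

The algebraic part of our result is proved in Appendix C.

**Theorem 6.** *Two designs have the same polynomial $f$ if and only if they are equivalent.*

Appendix D shows that (2) implies $f=f'$ whenever $s^*$ is not a polynomial. Together with Theorems 5 and 6, this gives the main result.

**Theorem 7.** *A convex penalty is identifying if and only if $s^*$ is not a polynomial.*

In particular:

- Every convex penalty with positive slope at $0$ is identifying, because its conjugate vanishes near $0$. This includes the trace norm, alone or added to the squared Hilbert-Schmidt norm.
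- Every convex penalty of linear growth is identifying, because its conjugate takes the value $+\infty$. This includes the smoothed trace norm of Abernethy et al., shifted to vanish at $0$.
- The penalty $\sum_j\sigma_j^p$, $1\le p<\infty$, is identifying unless $p=2k/(2k-1)$ for an integer $k\ge1$.
- For kernels with positive entries, such as Gaussian kernels, only multiples of the Hilbert-Schmidt penalty can fail to identify the design.

By Proposition 3, two designs that agree under the trace norm and the square loss agree under every spectral penalty and every loss.

**Corollary 8.** *Let $q\in[1,\infty]$ not be an even integer. Let $E\subset\mathbb R^{d\times d}$ be spanned by rank-one matrices $A_1,\dots,A_N$ forming a connected design. Let $\Phi:E\to\mathbb R^{d\times d}$ be a linear isometry for the Schatten $q$-norm such that each $\Phi(A_i)$ has rank one. Then $\Phi$ is the restriction of a standard map. This fails for every even $q$.*

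**Proof.** The designs $(A_i)$ and $(\Phi(A_i))$ satisfy (2) with $s^*(w)=|w|^q$, or with $s^*$ the convex indicator of $[-1,1]$ if $q=\infty$. Apply Lemma 4 and Theorem 7. For even $q$, the two cycles of Appendix B with length $L>\max(2,q/2)$ give a counterexample. ∎

## 5. Consequences for collaborative filtering and kernel learning

### 5.1 A converse for the Kronecker product

Consider finite sets of users and objects, with strictly positive definite kernel matrices $\tilde K$ and $\tilde G$. Strictness holds whenever the Dirac kernels have positive weight. The rated pairs are the edges of a bipartite graph on these two sets.

**Corollary 9.** *Suppose this bipartite graph is connected and the penalty is identifying. Two such pairs $(\tilde K,\tilde G)$ and $(\tilde K',\tilde G')$ are indistinguishable on the rated pairs if and only if $\tilde K\otimes\tilde G=\tilde K'\otimes\tilde G'$.*

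**Proof.** Equality of the Kronecker products means that $\tilde K'=c\tilde K$ and $\tilde G'=\tilde G/c$ for some $c>0$. This is an equivalence.

Conversely, suppose the designs are equivalent. They are connected, and the case of one rated pair is trivial. Otherwise some two rated pairs share exactly one member, say the user. On these two indices $K'$ is singular and $G$ is not, which excludes the exchange in Definition 2. Thus $K'=\Delta K\Delta$ and $G'=\Delta^{-1}G\Delta^{-1}$.

If $i$ and $j$ share a user, then $K_{ii}=K_{ij}$ and $K'_{ii}=K'_{ij}$, so $\Delta_{ii}=\Delta_{jj}$. The same holds if they share an object. By connectedness, $\Delta$ is scalar. ∎

So a spanning tree of rated pairs is enough. The Hilbert-Schmidt penalty behaves differently: in the multi-task case $\tilde G=I$, it sees $\tilde K_{uu'}$ only if $u$ and $u'$ have rated a common object.

### 5.2 One rating vector suffices

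With the trace norm, $F=0$ solves (1) exactly when $\lambda\ge\rho(t)$. For smaller $\lambda$ there is a descent direction of rank one, so the threshold is unchanged by a constraint $\operatorname{rank}F\le r$ with $r\ge1$. Thus $\rho(t)$ is where the regularization path begins.

**Proposition 10.** *If two connected designs are not equivalent, then $\rho(t)\ne\rho'(t)$ for almost every $t\in\mathbb R^N$.*

**Proof.** By Theorem 6 and Lemma 13, $f$ and $f'$ are distinct irreducible real polynomials with constant term $1$. They are therefore coprime, also over $\mathbb C$. So are $\tilde f(t)=f(\sqrt{-1}\,t)=\det(I-B(t)^\top B(t))$ and $\tilde f'(t)$.

The homogenizations $\lambda^{\deg f}\tilde f(t/\lambda)$ and $\lambda^{\deg f'}\tilde f'(t/\lambda)$ are then coprime and monic in $\lambda$. Their resultant in $\lambda$ is a nonzero polynomial in $t$, and it vanishes when $\rho(t)=\rho'(t)>0$. Finally, $\rho$ vanishes only on a proper subspace. ∎

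### 5.3 Multiple kernel learning

Given a finite dictionary of designs, Abernethy et al. fit a sum of predictors, one per design, penalized by the sum of their trace norms. Call a member *essential* if, for some $t$, its threshold $\rho(t)$ is strictly larger than those of all other members.

**Corollary 11.** *Suppose two dictionaries of connected designs give the same fitted values for every $t$. Then each essential member of one is equivalent to a member of the other. If all members are essential, the dictionaries agree up to order and equivalence.*

**Proof.** The fitted values vanish exactly when all thresholds are at most $\lambda$. By homogeneity, the maximum threshold is the same function of $t$ for both dictionaries. An essential member attains this maximum on an open set. On a subset of positive measure, one fixed member of the other dictionary attains it too, and Proposition 10 applies. Distinct essential members of one dictionary are inequivalent, which gives the last claim. ∎

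For example, take the four corners of the $(\eta,\zeta)$ square on a connected rating graph. If two corners are essential, the resulting estimator differs from the trace norm estimator at every point of the square.

## 6. Conclusions

A convex penalty $\sum_j s(\sigma_j)$ retains everything about its two kernels that any spectral penalty can retain, unless its conjugate is a polynomial. In that case the degree of the polynomial decides what is lost.

The scalars must be real. Over $\mathbb C$, the pairs $(K,I)$ and $(\bar K,I)$ give the same singular values for all complex $\beta$, yet unitary maps and transposition cannot relate them if $K_{12}K_{23}K_{31}\notin\mathbb R$.

Our statements are exact, and we have not proved stability bounds. We also leave open the classification of nonconvex penalties, in particular the Hilbert-Schmidt penalty under a rank constraint.

## Appendix A. The polynomial of a design

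Whenever $K_{ii}G_{ii}=K'_{ii}G'_{ii}$ for all $i$, we may *normalize* both designs to consist of unit vectors. This rescales $\beta_i$ identically in both and does not affect equivalence. We also apply the definitions of $B$ and $f$ to lists containing zero vectors. Such pairs contribute nothing and are discarded.

For $x,y\in\mathbb R^d$, define the following polynomials in $\beta$:

$$P_x=x^\top\operatorname{adj}(I+BB^\top)x,\qquad Q_y=y^\top\operatorname{adj}(I+B^\top B)y,\qquad R_{x,y}=x^\top\operatorname{adj}(I+BB^\top)By.$$

For a unit vector $x$, let $\Pi_x=I-xx^\top$.

**Lemma 12.** *Appending the pair $(x,y)$ with a new variable $w$ changes $f$ into*

$$f+2wR_{x,y}+w^2\,\frac{R_{x,y}^2+P_xQ_y}{f}. \tag{4}$$

*For unit vectors $x$ and $y$, $P_x$ is the polynomial of $(\Pi_xx_j,y_j)_j$, and $Q_y$ is that of $(x_j,\Pi_yy_j)_j$.*

**Proof.** Let $H=\left(\begin{smallmatrix}I&B\\-B^\top&I\end{smallmatrix}\right)$, $W=\left(\begin{smallmatrix}x&0\\0&y\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\det H=f$, and block inversion gives

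$$W^\top H^{-1}W=\frac1f\begin{pmatrix}P_x&-R_{x,y}\\R_{x,y}&Q_y\end{pmatrix}.$$

The new polynomial is $\det(H+wWJW^\top)=f\det(I+wJW^\top H^{-1}W)$, which equals (4).

For a unit vector $x$, the cofactor $P_x$ is the determinant of the compression of $I+BB^\top$ to $x^\perp$. This is $\det(I+\Pi_xBB^\top\Pi_x)$. The same argument applies to $Q_y$. ∎

**Lemma 13.** *The irreducible factors of $f$ over $\mathbb R$ are the polynomials of the components. In particular, $f$ is squarefree and its factors involve disjoint sets of variables.*

**Proof.** The matrix $B$ is an orthogonal direct sum over components, so $f$ is the product of their polynomials. Now assume the design is connected and normalized, and suppose $f=f_1f_2$ with both factors nonconstant.

Since $f\ge1$ on $\mathbb R^N$, neither factor has a real zero. Each therefore has even degree in each variable. By (4), $f$ has degree two in each variable, so each variable occurs in exactly one factor.

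Some edge $ij$ joins the two sets of variables. Then (3) must equal $(1+\beta_i^2)(1+\beta_j^2)$. This forces $K_{ij}=G_{ij}=0$, a contradiction. ∎

We shall also recover $f$ from the largest singular value. Consider a normalized design and put $\tilde f(\beta)=\det(I-B^\top B)=f(\sqrt{-1}\,\beta)$. The function $\rho$ is even. It is analytic near the basis vector $e_i$, where the top singular value is simple, and $\partial_i\rho(e_i)=1$.

For small $\gamma$ with $\gamma_i=0$, let $\tau(\gamma)$ be the solution near $1$ of $\rho(\tau e_i+\gamma)=1$. The quadratic $w\mapsto\tilde f(we_i+\gamma)$ vanishes at $\tau(\gamma)$ and at $-\tau(-\gamma)$. Therefore

$$\tilde f(we_i+\gamma)=\tilde f(\gamma)\Big(1-\frac{w}{\tau(\gamma)}\Big)\Big(1+\frac{w}{\tau(-\gamma)}\Big). \tag{5}$$

## Appendix B. Proof of Theorem 5

**Part 1.** Since $s^*$ is even and vanishes at $0$, the left side of (2) is $\sum_{j=1}^kc_jm_j$ with $c_k\ne0$. So equality of $m_1,\dots,m_k$ is sufficient.

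Conversely, the terms of top degree in (2) give $m_k=m'_k$. Evaluating at each $e_i$ shows that we may normalize. For $w$ near $1$, all singular values of $B(we_i+\gamma)$ except the first are $O(|\gamma|)$, and likewise for $B'$. Hence $\rho-\rho'=O(|\gamma|^{2k})$ at these points, and so $\tau-\tau'=O(|\gamma|^{2k})$.

Near the origin, set

$$\Lambda=\log\tilde f-\log\tilde f'=-\sum_{j\ge1}(m_j-m_j')/j.$$

By (5), $\Lambda(we_i+\gamma)-\Lambda(\gamma)=O(|w||\gamma|^{2k})$. Thus no monomial of $\Lambda$ of degree at most $2k$ contains $\beta_i$. As $i$ is arbitrary, $m_j=m'_j$ for all $j\le k$.

**Part 2.** For $k=1$, take $N=2$, $G=G'=I$, unit diagonals, $K_{12}=0$ and $K'_{12}=1/2$.

For $k\ge2$, put $L=k+1$ and $G=G'=I$. Let $K$ be the identity plus one third of the adjacency matrix of the $L$-cycle, and obtain $K'$ by changing the sign of one edge. Both matrices are positive definite.

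The moment $m_j=\operatorname{tr}(KD^2)^j$ is a sum over closed walks of $j$ steps, with loops allowed. A closed walk that uses the changed edge an odd number of times must use every edge. So the moments agree for $j<L$. For $j=L$, the coefficients of $\prod_i\beta_i^2$ are $2L\,3^{-L}$ and $-2L\,3^{-L}$. Equivalent designs have equal moments, so these two designs are not equivalent.

**Part 3.** Since $m_1=m_1'$, we have $K\circ G=K'\circ G'$. After normalizing, write

$$(K_{ij},G_{ij})=h_{ij}(e^{\theta_{ij}},e^{-\theta_{ij}}),\qquad (K'_{ij},G'_{ij})=\varepsilon_{ij}h_{ij}(e^{\theta'_{ij}},e^{-\theta'_{ij}}),$$

with $h_{ij}>0$ and $\varepsilon_{ij}=\pm1$. We compare coefficients in

$$m_2=\sum_{a,b,c,e}K_{ab}G_{bc}K_{ce}G_{ea}\,\beta_a\beta_b\beta_c\beta_e.$$

The coefficient of $\beta_i^2\beta_j^2$ is $4h_{ij}^2\cosh2\theta_{ij}+2h_{ij}^4$. Hence $|\theta'_{ij}|=|\theta_{ij}|$.

For distinct $i,j,l$, the coefficient of $\beta_i^2\beta_j\beta_l$ is

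$$8h_{ij}h_{jl}h_{il}\cosh(\theta_{ij}+\theta_{il}-\theta_{jl})+4h_{ij}^2h_{il}^2.$$

In the second design, the first term carries the sign $\varepsilon_{ij}\varepsilon_{jl}\varepsilon_{il}$, which must therefore be $1$. Thus $\varepsilon_{ij}=\varepsilon_{1i}\varepsilon_{1j}$, and a rescaling removes all the signs.

We also learn that the designs share $(\theta_{ij}+\theta_{il}-\theta_{jl})^2$. Adding the same quantity with $i$ and $j$ exchanged shows that they share $\theta_{il}\theta_{jl}$. So, among pairs with $\theta\ne0$, the sign $\theta'/\theta$ agrees on any two that have a common index.

Now take disjoint pairs $ij$ and $lr$ with $\theta\ne0$. If $\theta\ne0$ on one of the four pairs joining them, their signs agree by the previous step. Otherwise the coefficient of $\beta_i\beta_j\beta_l\beta_r$ is $c\cosh(\theta_{ij}+\theta_{lr})+c_0$, where $c>0$ and $c_0$ depend only on $h$. Again the signs agree.

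Hence $\theta'=\theta$ or $\theta'=-\theta$, and the designs are equivalent. ∎

## Appendix C. Proof of Theorem 6

Equivalent designs give the same singular values, so $f=f'$. Conversely, assume $f=f'$. The coefficient of $\beta_i^2$ is $K_{ii}G_{ii}$, so we may normalize. By (3), the two graphs coincide. Restricting to a component, we may assume they are connected. We find a standard map by induction on $N$, the case $N=1$ being clear.

Label a leaf of a spanning tree $N$. The first $N-1$ pairs then form a connected design, which we call the *base*. By induction, after applying a standard map to the second design, both designs have the same base. Write their last pairs as $(x,y)$ and $(x',y')$. We need a standard map that fixes $A_1,\dots,A_{N-1}$ and sends $A=xy^\top$ to $A'=x'y'^\top$.

From now on $B,P,Q,R$ refer to the base, and $f_0$ is its polynomial. By (4),

$$R_{x,y}=R_{x',y'},\qquad P_xQ_y=P_{x'}Q_{y'}. \tag{6}$$

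### Step 1: reduction to $\{P_x,Q_y\}=\{P_{x'},Q_{y'}\}$

Form a bipartite graph $\mathcal F$ with the irreducible factors of $P_x$ on one side and those of $Q_y$ on the other, all scaled to equal $1$ at the origin. Join two factors when they have a variable in common.

By (6) and unique factorization, each vertex can be assigned to $P_{x'}$ or to $Q_{y'}$. By Lemmas 12 and 13, adjacent vertices receive different assignments. A connected bipartite graph has only two proper two-colorings. It is therefore enough to arrange that $\mathcal F$ is connected.

*First suppose that $x$ is parallel to no $x_j$ and $y$ to no $y_j$, for $j<N$.* Each variable then occurs in one factor of $P_x$ and one factor of $Q_y$, and these two factors are adjacent. If $G_{jl}\ne0$, then $\beta_j$ and $\beta_l$ lie in the same factor of $P_x$. If $K_{jl}\ne0$, they lie in the same factor of $Q_y$. Since the base is connected, so is $\mathcal F$.

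*Otherwise, transposing both designs if necessary, suppose $x=\pm x_j$.* By (3), we have $x'=\pm x_j$ or $y'=\pm y_j$, and the Frobenius inner products satisfy $\langle A,A_j\rangle=\langle A',A_j\rangle$. If $A=\pm A_j$, it follows that $A'=A$ and we are done.

If not, then for every real $\theta$ the matrices $A+\theta A_j$ and $A'+\theta A_j$ have rank one and equal norms. Replace $A$ and $A'$ by these matrices, normalized. This makes the same linear substitution in $f$ and $f'$, keeps the designs connected, and does not change the map we seek. As $\theta$ varies, $y$ runs through all but one of the directions in a plane. Choose it so that

$$\langle y_l,y\rangle\langle y,y_r\rangle\ne G_{lr}\qquad\text{whenever }G_{lr}\ne0,\quad l,r<N,$$

including $l=r$. This is possible because, on the unit circle of the plane, the left side is a trigonometric polynomial that vanishes somewhere. Each condition therefore excludes only finitely many points.

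Now $(x_l,\Pi_yy_l)_{l<N}$ is a connected design. So $Q_y$ is irreducible and contains every variable, and $\mathcal F$ is connected.

### Step 2: reduction modulo $f_0$

We first record a fact about arbitrary vectors $a,b\in\mathbb R^d$:

$$f_0\ \text{ divides }\ P_a-Q_b\quad\Longrightarrow\quad\langle a,x_j\rangle^2=\langle b,y_j\rangle^2\ \text{ for all }j<N. \tag{7}$$

Indeed, the quotient is $a^\top(I+BB^\top)^{-1}a-b^\top(I+B^\top B)^{-1}b$. It is a bounded polynomial on $\mathbb R^{N-1}$, hence constant. Its Taylor coefficient of $\beta_j^2$ is $\langle b,y_j\rangle^2-\langle a,x_j\rangle^2$, which proves (7).

By Lemma 13, $f_0$ is irreducible. Let $\mathbb F$ be the fraction field of $\mathbb R[\beta]/(f_0)$. Over $\mathbb F$, the symmetric matrix $I+BB^\top$ is singular, so its adjugate has rank at most one. The adjugate is nonzero, by (7) with $a=x_1$ and $b=0$. It therefore equals $\kappa uu^\top$ for some $\kappa\in\mathbb F\setminus\{0\}$ and $u\in\mathbb F^d$.

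Define $\mathbb R$-linear maps into $\mathbb F$ by $\ell_X(a)=u^\top a$ and $\ell_Y(b)=u^\top Bb$. The identity

$$\operatorname{adj}(I+B^\top B)=f_0I-B^\top\operatorname{adj}(I+BB^\top)B$$

shows that, in $\mathbb F$,

$$P_a=\kappa\,\ell_X(a)^2,\qquad Q_b=-\kappa\,\ell_Y(b)^2,\qquad R_{a,b}=\kappa\,\ell_X(a)\ell_Y(b). \tag{8}$$

By (7), $\ell_X(a)=0$ implies that $a$ is orthogonal to every $x_j$ with $j<N$. The same holds for $\ell_Y$ and the $y_j$.

### Step 3: the case $P_x=P_{x'}$, $Q_y=Q_{y'}$

By (8), $\ell_X(x')=\pm\ell_X(x)$ and $\ell_Y(y')=\pm\ell_Y(y)$. We can use one sign $\varepsilon$ in both equations. If both values are nonzero, this follows from $R_{x,y}=R_{x',y'}$. Otherwise one of the signs is free.

Thus $x'-\varepsilon x$ is orthogonal to every $x_j$, and $y'-\varepsilon y$ to every $y_j$, for $j<N$. All four of $x,y,x',y'$ are unit vectors. So appending $(\varepsilon x,\varepsilon y)$ or $(x',y')$ to the base gives the same Gram matrices, and this yields the required standard map.

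### Step 4: the case $P_x=Q_{y'}$, $Q_y=P_{x'}$

We show that the base has a symmetry exchanging its two kernels. Since the full design is connected, $\ell_X(x)\ne0$ or $\ell_Y(y)\ne0$. By (8), $\mathbb F$ then contains an element $\iota$ with $\iota^2=-1$.

Fix $j<N$, and let $\mathbb L$ be the field of real rational functions in the other base variables. Apply (4) to the base with its $j$-th pair removed and then appended again. It shows that the discriminant of $f_0$ in $\beta_j$ is $-4P_{x_j}Q_{y_j}$. Here we use that, by Lemma 12, these two polynomials do not involve the $j$-th pair.

Hence $\mathbb F$ is the quadratic extension $\mathbb L\big(\sqrt{-P_{x_j}Q_{y_j}}\big)$. Since $\iota\notin\mathbb L$, it also equals $\mathbb L(\iota)$. It follows that $P_{x_j}Q_{y_j}$ is a square in $\mathbb L$. Both factors are squarefree and equal $1$ at the origin, so $P_{x_j}=Q_{y_j}$. By (8), there are signs $\varepsilon_j$ such that

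$$\ell_X(x_j)=\varepsilon_j\,\iota\,\ell_Y(y_j),\qquad j<N.$$

Take $a=x_j+x_l$ and $b=\varepsilon_jy_j+\varepsilon_ly_l$. Then $\ell_X(a)=\iota\,\ell_Y(b)$, so $P_a=Q_b$ in $\mathbb F$. Now (7) gives

$$(1+K_{jl})^2=(1+\varepsilon_j\varepsilon_lG_{jl})^2.$$

Both quantities being squared are nonnegative, so $K_{jl}=\varepsilon_j\varepsilon_lG_{jl}$.

There is thus an orthogonal $T$ with $Tx_j=\varepsilon_jy_j$ for all $j<N$. The standard map $\Psi(M)=T^\top M^\top T^\top$ fixes every $A_j$ of the base. Hence $BB^\top=T^\top B^\top BT$, and $P_a=Q_{Ta}$ for every $a$.

Apply $\Psi$ to the second design. Its base and polynomial are unchanged, and its last pair becomes $(T^\top y',Tx')$. This pair satisfies

$$P_{T^\top y'}=Q_{y'}=P_x,\qquad Q_{Tx'}=P_{x'}=Q_y.$$

Step 3 now applies, and the induction is complete. ∎

## Appendix D. Proof of Theorem 7

If $s^*$ is a polynomial, Theorem 5 shows that the penalty is not identifying. Assume that $\varphi=s^*$ is not a polynomial and that (2) holds. By Theorem 6, it suffices to prove $f=f'$.

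Let $\mu_\beta$ be the counting measure of the positive singular values of $B(\beta)$, minus that of $B'(\beta)$. Put

$$Z_\beta(z)=\int\sigma^z\,d\mu_\beta(\sigma),\qquad z\in\mathbb C.$$

We first replace $\varphi$ by a power. The argument is the Carleman transform method from the theory of mean-periodic functions (Kahane, 1959).

**Lemma 14.** *Suppose $\varphi$ is finite everywhere. Then there is $z_0$ with $\operatorname{Re}z_0\ge1$ such that either*

- *(a) $z_0$ is not an even integer, and $Z_\beta(z_0)=0$ for all $\beta$; or*
- *(b) $z_0$ is an even integer, and $Z_\beta(z_0)=\partial_zZ_\beta(z_0)=0$ for all $\beta$.*

**Proof.** The claim is trivial if every $\mu_\beta$ vanishes, so fix $\beta_0$ with $\mu_{\beta_0}\ne0$. Applying (2) to $w\beta$ gives

$$\int\varphi(w\sigma)\,d\mu_\beta(\sigma)=0\qquad\text{for all }w>0. \tag{9}$$

Since $\varphi$ is nonnegative and nondecreasing on $[0,\infty)$, isolating the largest atom of $\mu_{\beta_0}$ gives $\varphi(w)\le C\varphi(\vartheta w)$ for some $C$ and some $\vartheta<1$. Hence $\varphi(w)=O(w^a)$ at infinity for some $a\ge1$. Convexity gives $\varphi(w)=O(w)$ at zero. Define

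$$M_0(z)=\int_0^1\varphi(w)w^{-z-1}dw\quad(\operatorname{Re}z<1),\qquad M_\infty(z)=-\int_1^\infty\varphi(w)w^{-z-1}dw\quad(\operatorname{Re}z>a),$$

and the entire functions

$$E_\beta(z)=\int\sigma^z\int_1^\sigma\varphi(w)w^{-z-1}\,dw\,d\mu_\beta(\sigma).$$

Integrating (9) against $w^{-z-1}$ over $(0,1)$ and over $(1,\infty)$ gives $Z_\beta M_0=-E_\beta$ and $Z_\beta M_\infty=-E_\beta$. Thus $M=-E_{\beta_0}/Z_{\beta_0}$ is a meromorphic continuation of both $M_0$ and $M_\infty$. Its poles lie in $1\le\operatorname{Re}z\le a$, and $Z_\beta M$ is entire for every $\beta$. The lemma follows unless every pole of $M$ is simple and lies at an even integer.

Suppose this is the case. Choose constants $c_j$, for $2\le2j\le a$, such that

$$H(z)=M(z)-\sum_j\frac{c_j}{2j-z}$$

is entire. On the two half-planes, $H$ is given by the integrals defining $M_0$ and $M_\infty$, with $\varphi(w)$ replaced by $\varphi(w)-\sum_jc_jw^{2j}$. So $H$ is bounded outside the strip $0<\operatorname{Re}z<a+1$, and it tends to zero as $z\to-\infty$.

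The function $E_{\beta_0}$ is bounded on the closed strip. Choose a horizontal segment across the strip on which $Z_{\beta_0}$ has no zero. By Dirichlet's approximation theorem, there are arbitrarily large $T$ for which $\sigma^{\pm\sqrt{-1}\,T}$ is as close to $1$ as we wish at every atom $\sigma$. On the corresponding vertical translates of the segment, $|Z_{\beta_0}|$ has a uniform positive lower bound, so $H$ is uniformly bounded there. The maximum principle then bounds $H$ on the whole strip.

By Liouville's theorem, $H=0$. Uniqueness of the Laplace transform gives $\varphi(w)=\sum_jc_jw^{2j}$ on $(0,1)$ and on $(1,\infty)$. Since $\varphi$ is even and continuous, it is a polynomial, a contradiction. ∎

We now prove $f=f'$ by induction on $N$.

*Normalization.* Taking $\beta=we_i$ in (2) gives $\varphi(w\|A_i\|)=\varphi(w\|A_i'\|)$ for all $w>0$. If the two norms differed, we would have $\varphi(w)=\varphi(\vartheta^nw)\to0$ for some $\vartheta<1$, so $\varphi$ would vanish identically. We may therefore normalize, and this settles $N=1$.

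Let $N\ge2$. Identity (2) passes to subdesigns, so by induction $f=f'$ on every coordinate hyperplane. By (5), it is now enough to find *one* index $i$ such that $\rho=\rho'$ near $e_i$.

*Infinite conjugates.* Suppose $\varphi$ takes the value $+\infty$, and let $w_0\in(0,\infty)$ be the supremum of its domain. The supremum of those $w$ for which the left side of (2) is finite at $w\beta$ equals $w_0/\rho(\beta)$. Hence $\rho=\rho'$ everywhere. From now on $\varphi$ is finite, and $z_0$ is given by Lemma 14.

*Choice of the index.* Call a set $S$ *free* if $(x_j)_{j\in S}$ and $(y_j)_{j\in S}$ are both linearly independent. The coefficient of $\prod_{j\in S}\beta_j^2$ in $f$ is $\det K_S\det G_S$. So the two designs have the same free proper subsets.

Some index $i$ belongs to a largest free set of each design. Indeed, if the full index set is free in neither design, their free sets coincide. If it is free in one of them, then all proper subsets are free in both, and any $i$ will do.

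Let $r$ be the size of a largest free set of the first design. The Cauchy-Binet formula gives $\operatorname{rank}B(\beta)\le r$ for all $\beta$. The compression $\Pi_{x_i}B(\beta)\Pi_{y_i}$ has rank $r-1$ when $\beta$ is the indicator of a largest free set containing $i$. It therefore has rank at least $r-1$ for $\beta$ in a dense open set. Fix a $\beta$ for which this holds, together with the corresponding statement for the second design.

*Separating the largest singular value.* Use orthonormal bases beginning with $x_i$ and $y_i$, and let $\bar B$ be the block corresponding to the compression. Eliminating the first row and column gives

$$B(e_i+\varepsilon\beta)=\big(I+O(\varepsilon)\big)\begin{pmatrix}1&0\\0&\varepsilon\bar B+O(\varepsilon^2)\end{pmatrix}\big(I+O(\varepsilon)\big).$$

Besides the first singular value, at least $r-1$ others thus have exact order $|\varepsilon|$. The rank bound forces all remaining ones to vanish.

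By Rellich's theorem (Kato, 1966, Chapter II), the eigenvalues of a symmetric matrix depending analytically on one real parameter can be labelled as analytic functions. The small positive singular values are therefore of the form $|\varepsilon|\,\xi_j(\varepsilon)$, with $\xi_j$ analytic and $\xi_j(0)>0$. The same holds for the second design. Hence, for small $\varepsilon\ne0$,

$$Z_{e_i+\varepsilon\beta}(z)=\Gamma(z,\varepsilon)+|\varepsilon|^z\,\Xi(z,\varepsilon),\qquad \Gamma(z,\varepsilon)=\rho(e_i+\varepsilon\beta)^z-\rho'(e_i+\varepsilon\beta)^z,$$

where $\Gamma$ and $\Xi$ are jointly analytic near $(z_0,0)$. We claim that $\Xi(z_0,\cdot)$ vanishes identically. Suppose it does not.

In case (a), $|\varepsilon|^{z_0}=-\Gamma/\Xi$ is a quotient of functions analytic at $\varepsilon=0$. So $|\varepsilon|^{z_0}\varepsilon^{-n}$ has a finite nonzero limit for some integer $n$. Positive $\varepsilon$ forces $z_0=n$, and negative $\varepsilon$ then forces $n$ to be even. This is excluded.

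In case (b), differentiating in $z$ at $z_0$ gives

$$\partial_z\Gamma+\varepsilon^{z_0}\partial_z\Xi+\varepsilon^{z_0}\,\Xi\,\log|\varepsilon|=0.$$

This makes $\log|\varepsilon|$ a quotient of functions analytic at $0$, which is impossible.

So $\Xi(z_0,\cdot)=0$, and hence $\Gamma(z_0,\cdot)=0$. Since $z_0\ne0$ and both largest singular values are near $1$, we get $\rho(e_i+\varepsilon\beta)=\rho'(e_i+\varepsilon\beta)$ for small $\varepsilon$. This holds for a dense set of directions $\beta$, so the Taylor series of $\rho$ and $\rho'$ at $e_i$ coincide. Both functions are analytic there, so they agree near $e_i$, and (5) gives $f=f'$. ∎
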